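\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,enumitem,algorithm,algpseudocode}
\algrenewcommand\algorithmicrequire{\textbf{Input:}}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{problem}{Problem}
\newtheorem{definition}{Definition}
\newtheorem{assumption}{Assumption}
\newtheorem{example}{Example}
\numberwithin{equation}{section}
\newcommand{\E}{\mathbb E}
\newcommand{\PP}{\mathbb P}
\newcommand{\X}{\mathcal X}
\newcommand{\one}{\mathbf 1}
\newcommand{\eps}{\epsilon}
\newcommand{\CVaR}{\operatorname{CVaR}}

\begin{document}
\title{Minimax Out-of-Distribution Stochastic Optimization\\ from Sources of Arbitrary Sizes}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
A decision must be made for an unseen distribution, using datasets of sizes $n_1,\dots,n_M$ from other draws of the same meta-distribution. Li, Xu, Huang and Shang gave a performance certificate for this setting that is informative when the average of $n_i^{-1/2}$ is small. We determine, for \emph{every} list of sizes, how close any procedure can come to the best decision. The answer is an explicit index that matches the minimax gap up to absolute constants, jointly in all sizes, the tail level and the coverage tolerance. It applies to value-at-risk decisions with convex Lipschitz costs in unrestricted dimension, to the smallest kernel ball covering the target, and to conditional value-at-risk decisions, for which a one-pass algorithm is optimal. Up to logarithms, the effective sample size for decisions is the $h$-index of the list. Consistency is possible exactly when this $h$-index diverges, even if almost all sources have one observation. For value-at-risk, reducing to sources of equal size can lose an unbounded factor, and the cheapest collection of data is a staircase of sizes.
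\end{abstract}

\section{Introduction}

The stochastic program
\begin{equation}
\min_{x\in\X}\ F_\PP(x),\qquad F_\PP(x):=\E_{\xi\sim\PP}\{f(x,\xi)\},
\end{equation}
is usually approximated with a sample from $\PP$. Li, Xu, Huang and Shang~\cite{LXHS} study the case in which $\PP$ has never been sampled, as when a new product is stocked. The decision-maker holds $n_i$ observations from each of $M$ sources $\PP_i$. The sources and the target $\PP$ are independent draws from an unknown meta-distribution $\Psi$. Their method learns a ball in a reproducing kernel Hilbert space (RKHS), enlarges its squared radius by $\gamma$, and optimizes against the worst distribution in it. For a kernel bounded by one, they prove that with confidence $1-\delta$ the ball misses the target with probability at most
\begin{equation}\label{eq:source}
\nu+\frac{6}{\gamma\sqrt M}+\sqrt{\frac{\log(1/\delta)}{2M}}+\frac{4}{\gamma M}\sum_{i=1}^M\frac1{\sqrt{n_i}},
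\end{equation}
where $\nu$ is a chosen tail level.

This shows that the certificate is valid, but not that the decision is nearly optimal. Moreover, the sizes enter through an average, so adding small datasets can make the bound worse. A collection with a few long histories and many short ones receives no guarantee. This raises the following question.

\begin{problem}\label{prob}
Given $n_1,\dots,n_M$, how close can a procedure come to the best robust decision under $\Psi$, and which procedure does so?
\end{problem}

Three lines of work bear on this problem.

\textbf{Guarantees for unseen domains:} Eastwood et al.~\cite{QRM} proposed minimizing a quantile of the loss across domains. Dwork, Hu and Shao~\cite{DHS} characterize, up to logarithms, the number of domains needed when one hypothesis is good on all domains and each observed domain is sampled accurately. The total number of observations is reduced in~\cite{DGH}. Conformal ambiguity sets cover a latent distribution in finite samples~\cite{ZZ}. For conditional value-at-risk at a fixed level, the biased gradient method of Hu et al.~\cite{HZCH} has error $O(M^{-1/2}+M^{-1}\sum_i n_i^{-1/2})$, with the same average as~\eqref{eq:source}.

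\textbf{Chance constraints with exact scenarios:} If every $\PP_i$ is known, the problem is a sampled chance-constrained program~\cite{LA,CG}. Dimension-free bounds are available for large-margin halfspaces~\cite{LS} and for enclosing balls with outliers~\cite{Ding}. These results have only one layer of randomness.

\textbf{Populations of means:} The distribution of a scalar mean can be learned from equal-sized samples at known optimal rates~\cite{TKV,VKVK}. Lee and Kennedy~\cite{LK} allow unequal sizes for smooth densities. Liu~\cite{Liu} shows that unequal sizes improve the Wasserstein error attainable with a given budget. Lee and Valiant~\cite{LV} determine the adaptive cost of estimating the fraction of coins whose bias lies above a gap, and show a logarithmic price for nonadaptive designs. These results involve no decision variable.

\subsection*{Open Challenge and Our Proposal}

To our knowledge, no earlier result gives matching bounds for Problem~\ref{prob} with arbitrary sizes. There are two difficulties. Uniform convergence fails for convex costs in high dimension~\cite{SSSS}, so one cannot estimate the whole objective and then minimize it. Also, sources of different sizes help one another: many short sources can reduce the number of long ones needed. Our contributions are as follows.

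\begin{itemize}[leftmargin=*]
\item We define an index of the list $(n_1,\dots,n_M)$ and prove that it equals, up to absolute constants, the minimax gap for value-at-risk decisions and for RKHS balls (Theorem~\ref{thm:main}). No assumption is made on $\Psi$.
\item We prove that the same index governs conditional value-at-risk, where it is attained in one pass over the data (Theorem~\ref{thm:cvar}).
\item We derive a necessary and sufficient condition for consistency and the cheapest design. We also show that no reduction to equal sizes is optimal for value-at-risk (Corollaries~\ref{cor:h} and~\ref{cor:design}).
\end{itemize}

Several tools are borrowed. Enumerating the possible updates of a perceptron appears in~\cite{BPS,DKM}, and chaining is used to remove a logarithm from such enumerations in~\cite{ABDMNY}. Telescoping across accuracies is multilevel Monte Carlo~\cite{Giles}. Polynomial debiasing and moment matching follow~\cite{TKV,VKVK}. The new steps are a chain that refines the decision and the accuracy of its evaluation together, and one pair of hard distributions that works for all sample sizes at once.

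\paragraph{Structure.} Section~\ref{sec:method} gives the setup and results. Section~\ref{sec:solution} describes the procedures, and Section~\ref{sec:end} concludes. All proofs are in Appendix~\ref{app}.

\paragraph{Notation.} The letters $c,C$ denote positive absolute constants that may change from line to line, and $a\asymp b$ means $cb\le a\le Cb$. We write $a_+=\max\{a,0\}$ and $a\wedge b=\min\{a,b\}$. Logarithms are natural unless marked. For a polynomial $q$, let $\|q\|_I=\sup_I|q|$ and $\|q\|=\|q\|_{[-1,1]}$. The norm of a signed measure is its total variation norm. A \emph{coin of mean $u$} is a $\pm1$-valued variable with expectation $u$.

\section{Proposed methodology}\label{sec:method}

Let $\PP_1,\dots,\PP_M,\PP$ be i.i.d.\ from $\Psi$. Given these, dataset $i$ consists of $n_i$ i.i.d.\ observations from $\PP_i$, independently across $i$. As in~\cite{LXHS}, the sizes are fixed positive integers. Procedures may be randomized. The tail level $\nu$ and tolerance $\eps$ satisfy
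\[
0<\eps\le\nu\le\tfrac18,\qquad \eps\le\tfrac1{32}.
\]

\begin{assumption}\label{ass:cost}
$\X$ is a closed convex set of diameter at most one in a separable Hilbert space. The cost $f:\X\times\Xi\to[0,1]$ is measurable and convex in $x$. It has a measurable subgradient $g(x,\xi)$ of norm at most one.
\end{assumption}

\begin{assumption}\label{ass:kernel}
$\Xi$ is a compact metric space. The kernel $k$ is continuous, symmetric and integrally strictly positive definite, with $k(\xi,\xi)\le1$.
\end{assumption}

We write $\phi:\Xi\to\mathcal H_k$ for the feature map and $\mu_\PP=\E_\PP\phi(\xi)$ for the mean embedding.

\subsection{Minimax gaps}

If $\Psi$ were known, the best certificate at level $\nu$ would be the optimal value-at-risk
\[
z^*:=\inf\bigl\{z:\ \Psi\{F_\PP(x)>z\}\le\nu\text{ for some }x\in\X\bigr\}.
\]
A procedure has \emph{slack} $\gamma$ if, for every $\Psi$, with probability at least $0.9$ its output $(\hat x,\hat z)$ satisfies
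\begin{equation}\label{eq:goal}
\Psi\{F_\PP(\hat x)>\hat z\}\le\nu+\eps\qquad\text{and}\qquad\hat z\le z^*+\gamma .
\end{equation}
The first inequality is the kind of guarantee proved in~\cite{LXHS}. The second adds near-optimality. We study three quantities.
\begin{itemize}[leftmargin=*]
\item $\gamma_{\rm VaR}$ is the infimum of the slacks attainable on every instance satisfying Assumption~\ref{ass:cost}.
\item $\gamma_{\rm ball}$ is the corresponding infimum over kernels satisfying Assumption~\ref{ass:kernel}, with $\X=\mathcal H_k$ and $F_\PP(x)=\|\mu_\PP-x\|^2$. Here $z^*$ is the smallest squared radius of a ball with coverage $1-\nu$.
\item $\gamma_{\rm CVaR}$ is the infimum of all $\gamma$ such that every instance satisfying Assumption~\ref{ass:cost} has a procedure with $\E\CVaR_\nu(\hat x)\le\inf_x\CVaR_\nu(x)+\gamma$ for every $\Psi$. Following~\cite{RU},
\[
\CVaR_\nu(x):=\min_{t\in\mathbb R}\bigl\{t+\nu^{-1}\E_{\PP\sim\Psi}(F_\PP(x)-t)_+\bigr\}.
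\]
\end{itemize}

\subsection{The effective number of sources}

\begin{definition}
For $\alpha\in(0,1/8]$ and $\gamma\in(0,1]$, put $\omega=\log(1/\alpha)/\gamma$ and
\begin{equation}
w_{\alpha,\gamma}(n):=\one\{n\ge\omega\}\,\min\bigl\{1,\ \alpha^{-1}e^{-\omega^2/n}\bigr\},\qquad
N(\alpha,\gamma):=\sum_{i=1}^M w_{\alpha,\gamma}(n_i).
\end{equation}
For $p\in\{1,2\}$, the index $\Gamma_p(\nu,\eps)$ is the infimum of all $\gamma\in(0,1]$ such that
\begin{equation}\label{eq:cond}
N(\alpha,\gamma)\ \ge\ \frac{\alpha}{\eps^2\gamma^p}\qquad\text{for every }\alpha\in[\eps,\nu].
\end{equation}
If there is no such $\gamma$, then $\Gamma_p(\nu,\eps):=1$.
\end{definition}

A source counts fully if it has $\log(1/\alpha)/\gamma^2$ observations. It does not count if it has fewer than $\log(1/\alpha)/\gamma$. Between these sizes it is discounted exponentially. If~\eqref{eq:cond} holds at $\gamma$, it also holds at every larger value.

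\subsection{Optimal out-of-distribution guarantees}

\begin{theorem}[Value-at-risk and RKHS balls]\label{thm:main}
For all $M$, $n_1,\dots,n_M$, $\nu$ and $\eps$ as above,
\[
\gamma_{\rm VaR}\asymp\Gamma_2(\nu,\eps),\qquad\gamma_{\rm ball}\asymp\Gamma_1(\nu,\eps).
\]
The lower bounds hold with finite $\Xi$, and the first holds with costs affine in $x$.
\end{theorem}

\begin{theorem}[Conditional value-at-risk]\label{thm:cvar}
For all $M$, $n_1,\dots,n_M$ and $\nu\le1/8$,
\[
\gamma_{\rm CVaR}\asymp\Gamma_2(\nu/4,\nu/4).
\]
The upper bound is attained in one pass, with at most one cost evaluation per observation, and one subgradient and one projection per source.
\end{theorem}

The index has a simple approximate form. Sort the sizes as $n_{(1)}\ge\dots\ge n_{(M)}$ and let
\[
\mathfrak h:=\max_i\ \min\{\eps^2i/\nu,\ n_{(i)}\}.
\]
This is an $h$-index: it is the largest $h$ such that at least $\nu h/\eps^2$ sources have at least $h$ observations.

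\begin{corollary}[The $h$-index law]\label{cor:h}
We have
\[
1\wedge\frac1{\sqrt{\mathfrak h\log(2M/\nu)}}\ \le\ \Gamma_2(\nu,\eps)\ \le\ \sqrt{\frac{\log(1/\eps)}{\mathfrak h}} .
\]
For fixed $\nu,\eps$ and any sequence of size lists, each of the three gaps tends to zero if and only if $\#\{i:n_i\ge h\}\to\infty$ for every fixed $h$.
\end{corollary}

\begin{example}\label{ex}
Fix $\nu,\eps$ and let $n_i=\lceil M/i\rceil$. At least half of the sources have at most two observations, so the average in~\eqref{eq:source} stays above $1/3$. Nevertheless, $\gamma_{\rm VaR}$ and $\gamma_{\rm CVaR}$ are of order $M^{-1/4}$, and $\gamma_{\rm ball}$ is of order $M^{-1/3}$.
\end{example}

The whole range of $\alpha$ in~\eqref{eq:cond} determines how data should be collected.

\begin{corollary}[Optimal design]\label{cor:design}
Fix $\gamma\in(0,1]$ and put $L=\log(1/\eps)$.
\begin{enumerate}[label=(\alph*),leftmargin=*]
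\item The least total $\sum_in_i$ for which~\eqref{eq:cond} holds is $\asymp\nu\log(1/\nu)/(\eps^2\gamma^{p+2})$. This order is attained by a staircase. For each $j=0,\dots,\lfloor\log_2(\nu/\eps)\rfloor$, take
\[
\bigl\lceil2^{-j}\nu/(\eps^2\gamma^p)\bigr\rceil\ \text{ sources of size }\ \bigl\lceil\gamma^{-2}\log(2^{j+1}/\nu)\bigr\rceil .
\]
\item With equal sizes, the least total is $\asymp\nu L/(\eps^2\gamma^{p+2})$.
\item Let $p=2$ and $\nu=1/8$. Every list of equal sizes obtained from the staircase by discarding sources and observations has $\Gamma_2\ge1\wedge c\gamma\sqrt{L/\log L}$.
\end{enumerate}
\end{corollary}

\section{Solution strategy}\label{sec:solution}

Fix $\gamma$ satisfying~\eqref{eq:cond} and set $\eta=A\gamma$, where $A$ is a sufficiently large absolute constant. We may assume $\eta\le1/8$, since otherwise the trivial certificate $\hat z=1$ has slack at most $8A\gamma$. We treat two cases together:
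\begin{equation}\label{eq:convex}
f(y,\xi)\ge f(x,\xi)+\langle g(x,\xi),y-x\rangle+\lambda\|y-x\|^2,\qquad(p,\lambda)\in\{(2,0),(1,\tfrac12)\}.
\end{equation}
The strongly convex case will give the result for balls. Put $D=\eta^{-2}$ in the first case and $D=2/\eta$ in the second. In both cases $\gamma^{-p}\ge AD/2$.

\subsection{Probing a source}

Attach an independent uniform variable to each observation $\xi$. Given $x$ and a threshold $t\in[0,2]$, use it to produce a coin with conditional mean $(f(x,\xi)-t)/4$. Given the source $\PP$, these coins are i.i.d.\ with mean $u=(F_\PP(x)-t)/4\in[-\frac12,\frac12]$.

For a polynomial $q$ of degree at most $n$, define $\hat q$ by replacing each power $u^l$ with the average of all products of $l$ distinct coins among $n$. Then $\E\hat q=q(u)$.

For $a\in(0,1/8]$, let $K_a$ be the least odd integer at least $2\log(1/a)/\eta^2$, and let $m_a=\lceil10\log(1/a)/\eta\rceil$. Let $B_a$ be the indicator that the first $K_a$ coins have a positive sum, and put $\chi_a(u)=\E B_a$. Hoeffding's inequality gives $\chi_a\le a$ on $[-1,-\eta]$ and $\chi_a\ge1-a$ on $[\eta,1]$.

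\begin{lemma}[Step polynomials]\label{lem:step}
There is a polynomial $q_a$ of degree at most $m_a\wedge K_a$ such that:
\begin{enumerate}[label=(\alph*),leftmargin=*]
\item $\|q_a-\chi_a\|\le a$.
\item If $n\ge1320K_a$ and $|u|\le1/2$, then $\E(\widehat{q_a-\chi_a})^2\le a^2$.
\item Let $a\le1/16$ and $r_a=3q_a^2-2q_a^3$. Both $\psi=\chi_a$ and $\psi=r_a$ map $[-1,1]$ into $[0,1]$ and satisfy
\begin{equation}\label{eq:psi}
\psi(u)+\psi(-u)=1,\qquad\psi\ge\tfrac14\text{ on }[0,1],\qquad|u|\psi(u)\le a\eta\text{ on }[-1,-\eta].
\end{equation}
\end{enumerate}
\end{lemma}

\begin{lemma}[Deep and wide blocks]\label{lem:block}
If $N(\alpha,\gamma)\ge T>0$, then one of the following holds for some integer $n$.
\begin{description}
\item[Deep block.] At least $2^{-12}T$ sources have more than $n$ observations, and $n\ge1320K_a$ for all $a\in[\alpha^3,1/8]$.
\item[Wide block.] For some $b>12$, at least $T\alpha^{-b/2}$ sources have more than $n$ observations. For all $a\in[\alpha^3,1/8]$ and $|u|\le1/2$, we have $n\ge3m_a$ and $\E\hat q_a^2,\ \E\hat r_a^2\le V:=2\alpha^{-b/100}$.
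\end{description}
\end{lemma}

The \emph{$\alpha$-block} is a block obtained with $T=\alpha/(\eps^2\gamma^p)\ge A\alpha D/(2\eps^2)$. It depends on the sizes but not on the observations. Each of its sources supplies $n$ coins and one further observation $\xi_0$ for a subgradient.

\subsection{Candidate generation and chained certification}

Rank the sources by size. Odd ranks generate candidates, and even ranks certify them. Each half contains at least a third of every block used below. Put $\alpha_j=2^{-j}\nu$, and choose $J$ with $\eps/20<\alpha_J\le\eps/10$. Thresholds range over the grid $\mathcal T=\eta\mathbb Z\cap[0,1]$.

\paragraph{Generation.} Use the $\eps$-block, accuracy $a=\alpha_J/8$, and coins at a threshold $t\in\mathcal T$.
\begin{itemize}[leftmargin=*]
\item In a deep block, a source \emph{fires} at $x$ if $B_a=1$. Its direction is $G=g(x,\xi_0)$. Set $\rho=1$.
\item In a wide block, every source fires. Its direction is $G=\hat r_a\,g(x,\xi_0)/\sqrt V$. Set $\rho=2a/\sqrt V$.
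\end{itemize}
A finite binary word defines a candidate as follows. Start at a fixed $x_0\in\X$ and read the sources in order. Whenever a source fires at the current point, consume the next letter. On a zero, do nothing. On a one, update
\begin{equation}\label{eq:update}
x_{l+1}=\operatorname{Proj}_\X(x_l-s_lG),\qquad s_l=\rho\eta\ \text{ if }\lambda=0,\qquad s_l=\frac{2}{\rho(l+2)}\ \text{ if }\lambda=\tfrac12 .
\end{equation}
The candidate is the current point when the word or the sources run out.

Put $D'=D/\rho^2$. Let $\mathcal L_j(t)$ be the list of candidates from words with at most $100D'$ ones and at most $400\cdot4^jD'$ zeros.

For the analysis, put $z^\circ=z^*+\eta$ and fix $x^*$ with $\Psi\{F_\PP(x^*)>z^\circ\}\le\nu$. Call $\PP$ an \emph{inlier} if $F_\PP(x^*)\le z^\circ$, and an \emph{outlier} otherwise.

\begin{proposition}[Short lists contain good decisions]\label{prop:list}
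The logarithm of the number of words defining $\mathcal L_j(t)$ is at most $C(j+1)D'$. For each fixed $t\in\mathcal T$ with $t\ge z^\circ+8\eta$, with probability at least $0.97$ there are $y_j\in\mathcal L_j(t)$ such that
\begin{equation}\label{eq:good}
\Psi\{\PP\text{ is an inlier},\ F_\PP(y_j)>t\}\le\alpha_j,\qquad j=0,\dots,J.
\end{equation}
\end{proposition}

\paragraph{Certification.} If the $\eps$-block is wide, every level $j$ uses it. Otherwise level $j$ uses the $\beta_j$-block, where $\beta_j=\max\{\eps,2^{-j/2}\nu\}$. Let $M_j$ be the number of even-ranked sources in the block of level $j$.

Coins now use the threshold $t+4\eta$. Define $Y_a(x)=B_a+\widehat{q_a-\chi_a}$ in a deep block and $Y_a(x)=\hat q_a$ in a wide block. Both have conditional mean $q_a(u)$, which is what allows different blocks to be combined. On each source of level $j$, form
\[
Z_j=Y_{\alpha_j}(y)-Y_{\alpha_{j-1}}(y'),\qquad y\in\mathcal L_j(t),\ y'\in\mathcal L_{j-1}(t),
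\]
omitting $y'$ and the second term when $j=0$.

Set $\sigma_j^2=150\alpha_j$ in a deep block and $\sigma_j^2=4V$ in a wide block. Let $H_j$ be $j+6$ plus the logarithm of the number of triples $(t,y,y')$, counted by their words. Then $H_j\le C(j+1)D'$. With $c_1=1/32000$, define
\begin{equation}
\zeta_j=\frac{c_1\eps}{(j+1)^2\sigma_j^2},\qquad
U_j(t,y,y')=\overline{Z_j}+\zeta_j\overline{Z_j^2}+2\zeta_j\sigma_j^2+\frac{H_j}{\zeta_jM_j},
\end{equation}
where bars denote averages over the $M_j$ sources. A chain $y_0\in\mathcal L_0(t),\dots,y_j\in\mathcal L_j(t)$ with $j\le J$ is \emph{accepted} if
\begin{equation}\label{eq:accept}
\sum_{i=0}^jU_i(t,y_i,y_{i-1})+2\alpha_j\le\nu+\eps .
\end{equation}

\begin{algorithm}[ht]
\caption{Minimax procedure for value-at-risk}\label{alg}
\begin{algorithmic}[1]
\Require The datasets, $\nu$, $\eps$, and $\gamma$ satisfying~\eqref{eq:cond}
\State Build the lists $\mathcal L_j(t)$ from the odd-ranked sources.
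\State Compute the bounds $U_j$ from the even-ranked sources.
\State Find the least $t\in\mathcal T$ that has an accepted chain.
\State Return the last point of that chain and $\hat z=1\wedge(t+8\eta)$. If there is none, return $(x_0,1)$.
\end{algorithmic}
\end{algorithm}

The lists are exponentially long in $D'$, so Algorithm~\ref{alg} is not a polynomial-time method. Exponential dependence on the margin is unavoidable, under standard complexity assumptions, for the related problem of properly learning halfspaces~\cite{DKM}.

\subsection{A one-pass safe approximation}\label{sec:onepass}

Conditional value-at-risk is a convex upper bound on value-at-risk, and minimizing it needs no enumeration. Let $\gamma$ satisfy~\eqref{eq:cond} with $p=2$ and with $(\nu,\eps)$ replaced by $(a,a)$, where $a=\nu/4$. Use all $M'$ sources of the $a$-block.

At the current pair $(x,t)\in\X\times[0,\frac32]$, read the next source and form coins at the threshold $t+4\eta$. In a deep block take $W=B_a$ and $s=(\nu M')^{-1/2}$. In a wide block take $W=\hat r_a$ and $s=(VM')^{-1/2}$. Update
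\begin{equation}\label{eq:sgd}
(x,t)\leftarrow\operatorname{Proj}_{\X\times[0,3/2]}\bigl((x,t)-s\,(Wg(x,\xi_0),\ \nu-W)\bigr).
\end{equation}
The output is the average of the $M'$ points $x$ at which sources were read.

\section{Concluding remarks}\label{sec:end}

Condition~\eqref{eq:cond} answers Problem~\ref{prob} in the minimax sense for every list of sample sizes. It replaces the average in~\eqref{eq:source} by a count that can only improve when data are added.

The bounds are worst-case over the dimension and the kernel. The lower bounds use dimension of order $\gamma^{-p}$, so a fixed low-dimensional problem or a particular kernel may admit a smaller gap. The confidence level is fixed, the constants are not tuned for practice, and we report no experiments. We also do not treat sample sizes that depend on the sources themselves, in which case long sources need not represent $\Psi$.

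\appendix
\section{Proofs}\label{app}

\subsection{Supporting lemmas}

\begin{lemma}[Derivatives and second moments]\label{lem:poly}
Let $q$ have degree at most $m$, and let $|u|\le1/2$. Then $|q^{(l)}(u)|\le(11m)^l\|q\|$ for all $l\ge0$. With $n\ge m$ coins, $\E\hat q^2\le\|q\|^2e^{330m^2/n}$.
\end{lemma}

\begin{proof}
Assume $\|q\|=1$. For complex $z$, write $u+z=\cos(\theta+iy)$. Bernstein's inequality for ellipses gives $|q(u+z)|\le e^{m|y|}$. If $|z|\le1/4$, then $|\cos\theta|\le3/4$, so $|y|\le|\sinh y|\le2|z|$. Otherwise $e^{|y|}\le1+2|u+z|\le2+2|z|\le e^{4|z|}$. Thus $|q(u+z)|\le e^{4m|z|}$. Cauchy's estimate at radius $l/(4m)$ gives $|q^{(l)}(u)|\le(4em)^l$.

Expand $\hat q$ in products of the centered coins. These products are orthogonal, so
\[
\E\hat q^2=\sum_{l\le m}\frac{q^{(l)}(u)^2(1-u^2)^l}{l!\,n(n-1)\cdots(n-l+1)}\le\sum_{l\ge0}\frac{(121em^2/n)^l}{l!},
\]
where we used $n(n-1)\cdots(n-l+1)\ge(n/e)^l$.
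\end{proof}

\begin{lemma}[Tests have low approximate degree]\label{lem:test}
The expectation of a $[-1,1]$-valued function of $n$ i.i.d.\ coins is a polynomial of degree at most $n$ in their mean $u$. On $[-1,1]$ it lies within $3e^{-m^2/(4n)}$ of a polynomial of degree at most $m$.
\end{lemma}

\begin{proof}
The first claim is immediate. Put $u=\cos\theta$ and $v=(\cos\frac\theta2,\sin\frac\theta2)^{\otimes n}$. The expectation is $\langle v,\Phi v\rangle$ for a real diagonal matrix $\Phi$ of norm at most one. Expanding each factor in the orthonormal basis $(1,\mp i)/\sqrt2$ gives $v=\sum_le^{il\theta/2}v_l$. The $v_l$ are orthogonal and independent of $\theta$, and $\|v_l\|^2$ is the probability that $n$ fair signs sum to $l$.

Let $\tilde v$ keep the terms with $|l|\le m$. Then $\|\tilde v\|\le1$ and $\|v-\tilde v\|^2\le2e^{-m^2/(2n)}$. All $l$ have the same parity, so $\langle\tilde v,\Phi\tilde v\rangle$ is a real trigonometric polynomial of degree at most $m$. It lies within $2\|v-\tilde v\|$ of the expectation. Its even part is the required polynomial in $u$.
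\end{proof}

\begin{lemma}[Number of updates]\label{lem:descent}
Let $x_l$ follow~\eqref{eq:update}, and let $\tau$ be a stopping time. Suppose that on $\{\tau>l\}$, conditionally on the past,
\[
\E\|G\|^2\le1,\qquad\E\langle G,x_l-x^*\rangle\ge\rho\,(\eta+\lambda\|x_l-x^*\|^2).
\]
Then $\E\tau\le D/\rho^2$.
\end{lemma}

\begin{proof}
Put $\Delta_l=\|x_l-x^*\|^2\le1$, and write $\E_l$ for conditional expectation. On $\{\tau>l\}$,
\[
\E_l\Delta_{l+1}\le(1-2s_l\rho\lambda)\Delta_l-2s_l\rho\eta+s_l^2 .
\]
If $\lambda=0$, the right side is $\Delta_l-\rho^2\eta^2$, and summation proves the claim. If $\lambda=1/2$, then
\[
(l+1)(l+2)\,\E_l\Delta_{l+1}\le l(l+1)\Delta_l-4\eta(l+1)+4/\rho^2 .
\]
Summing up to $\tau'=\tau\wedge l_0$ gives $2\eta\,\E\tau'^2\le4\,\E\tau'/\rho^2$. By Jensen's inequality, $\E\tau'\le2/(\eta\rho^2)$. Let $l_0\to\infty$.
\end{proof}

In the next lemma $\mathrm{Hel}^2(Q,Q')=\sum(\sqrt Q-\sqrt{Q'})^2$.

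\begin{lemma}[One hard pair for all sizes]\label{lem:pair}
Let $\alpha\in[\eps,\nu]$, $\gamma\in(0,1]$ and $0<\eta\le10^{-6}\gamma$. Put $I_-=[-1,-\eta]$ and $I_+=[3\eta,1]$. There are probability measures $G_+,G_-$ on $I_-\cup\{\eta\}\cup I_+$ such that:
\begin{enumerate}[label=(\alph*),leftmargin=*]
\item $\beta:=(G_+(I_+)+G_-(I_+))/2\le\nu/10$ and $G_\pm\{-\eta\}\ge3/8$;
\item $G_-\{\eta\}=2(\nu-\beta)$ and $G_+\{\eta\}=2(\nu-\beta)+8\eps$;
\item for every $n$, the laws $Q_\pm$ of $n$ coins with a common mean drawn from $G_\pm$ satisfy
\[
\mathrm{Hel}^2(Q_+,Q_-)\le C\,\frac{\eps^2}{\alpha}\,w_{\alpha,\gamma}(n).
\]
\end{enumerate}
\end{lemma}

\begin{proof}
\emph{Step 1: extrapolation from the left.} Put $L=\log(1/\alpha)$, $\ell=1+\lfloor L/7\rfloor$ and $m=\lfloor\ell/(15000\eta)\rfloor$. Then $m\ge2\omega$. Let $q$ have degree at most $m$. Interpolate it at the $\ell$ nodes $-\eta-i\eta/\ell$, $0\le i<\ell$, and evaluate on $I_0=[-\eta,3\eta]$. Every point of $I_0$ is within $5\eta$ of every node. Hence the absolute values of the Lagrange weights sum to at most
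\[
\sum_{i=0}^{\ell-1}\frac{(5\ell)^{\ell-1}}{i!\,(\ell-1-i)!}=10^{\ell-1}\frac{\ell^\ell}{\ell!}\le S_0:=28^{\ell-1}\le\alpha^{-1/2}.
\]
By Lemma~\ref{lem:poly}, the remainder is at most $(55m\eta)^\ell\|q\|/\ell!\le\|q\|/100$. Since $\|q\|\le\|q\|_{I_-}+\|q\|_{I_0}+\|q\|_{I_+}$, we obtain
\[
|q(\eta)|\le\|q\|_{I_0}\le S\|q\|_{I_-}+0.011\|q\|_{I_+},\qquad S:=1.03S_0 .
\]
The Hahn--Banach and Riesz theorems give signed measures $\Lambda_\pm$ on $I_\pm$, with $\|\Lambda_-\|\le S$ and $\|\Lambda_+\|\le0.011$, such that $\Lambda:=\delta_\eta-\Lambda_--\Lambda_+$ annihilates all polynomials of degree at most $m$.

We also have $\eps S_0\le1/32$. This is clear if $\ell=1$. Otherwise $\eps S_0\le\sqrt\alpha\le e^{-7/2}$.

\emph{Step 2: the measures.} Put $\beta=8\nu\|\Lambda_+\|\le\nu/10$ and $a_0=2(\nu-\beta)+4\eps$. Define
\[
G=\frac{|\Lambda_-|}{4S}+8\nu|\Lambda_+|+a_0\delta_\eta+a_1\delta_{-\eta},\qquad G_\pm=G\pm4\eps\Lambda,
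\]
where $a_1$ makes the total mass one. Then $a_1\ge3/4-2\nu-4\eps\ge3/8$. Relative to the first three terms of $G$, the corresponding parts of $4\eps\Lambda$ have densities bounded in absolute value by $16\eps S$, $\eps/(2\nu)$ and $4\eps/a_0$. Each is at most one, and $\Lambda$ has mass zero. So $G_\pm$ are probability measures satisfying (a) and (b). The density $\varphi=4\eps\,d\Lambda/dG$ satisfies
\[
|\varphi|\le C\eps/\alpha,\qquad\int\varphi^2\,dG\le64\eps^2S^2+\frac{\eps^2\beta}{4\nu^2}+\frac{16\eps^2}{a_0}\le\frac{C\eps^2}{\alpha}.
\]

\emph{Step 3: the distance.} Write $Q_\pm=Q\pm\Delta$, where $Q$ corresponds to $G$. Then $\mathrm{Hel}^2\le2\sum\Delta^2/Q$. The ratio $\Delta/Q$ is the conditional expectation of $\varphi$ given the coins. Jensen's inequality therefore gives $\mathrm{Hel}^2\le C\eps^2/\alpha$. Applying Lemma~\ref{lem:test} to the sign of $\Delta$ also gives
\[
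\mathrm{Hel}^2\le\frac{C\eps}{\alpha}\sum|\Delta|\le\frac{C\eps}{\alpha}\cdot12\eps\|\Lambda\|\,e^{-m^2/(4n)}\le\frac{C\eps^2}{\alpha^2}\,e^{-\omega^2/n}.
\]
Finally, if $n<\omega$ then $n\le m$ and $\Delta=0$. These three bounds prove (c).
\end{proof}

\subsection{Proof of Lemma~\ref{lem:step}}

Drop the subscript $a$ and put $L=\log(1/a)$, so $K\le3L/\eta^2$. The binomial tail formula gives $\chi'(u)=C_K(1-u^2)^{(K-1)/2}$. Integrating over $|u|\le K^{-1/2}$ shows that $C_K\le\sqrt K$. Let $S$ be a sum of $K$ fair signs. Since $\cos^K\theta=\E\cos(S\theta)$,
\[
\chi(\sin\theta)=\frac12+\sum_{l\ge1\text{ odd}}c_l\sin(l\theta),\qquad c_l=\frac{C_K}{l}\Pr\{|S|=l\}.
\]
For odd $l$, $\sin(l\theta)$ is an odd polynomial of degree $l$ in $u=\sin\theta$. Define $q$ by keeping the terms with $l\le m$. Using $\E e^{S^2/(4K)}\le\sqrt2$,
\begin{equation}\label{eq:tail}
\sum_{l>m/2}c_l\,e^{l^2/(8K)}\le\frac{2\sqrt{2K}}{m}\,e^{-m^2/(32K)}\le a .
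\end{equation}
This proves (a). By Lemma~\ref{lem:poly}, the estimator of $\sin(l\theta)$ has $L^2$ norm at most $e^{165l^2/n}\le e^{l^2/(8K)}$. So~\eqref{eq:tail} also proves (b).

For $\psi=\chi$, part (c) follows from symmetry and the bound $\chi(u)\le e^{-Ku^2/2}$ for $u\le0$, since $|u|e^{-Ku^2/2}$ decreases in $|u|$ for $|u|\ge\eta$.

For $\psi=r$, note that the $c_l$ are nonincreasing along odd $l$. Sums of $\sin(l\theta)$ over consecutive odd $l$ are bounded by $1/|\sin\theta|$. Let $l_0$ be the first odd integer above $m$. There are at least $m/4$ odd integers in $(m/2,l_0]$. Abel summation and~\eqref{eq:tail} give
\[
|u|\,|q(u)-\chi(u)|\le c_{l_0}\le4a/m\le a\eta .
\]
Thus $|q|\le2a$ and $|uq|\le2a\eta$ on $[-1,-\eta]$, so $|u|r\le13a^2\eta\le a\eta$ there. The identities $r=q^2(3-2q)$ and $1-r=(1-q)^2(1+2q)$ give $0\le r\le1$. They also give the symmetry, because $q(u)+q(-u)=1$. On $[0,1]$ we have $3/8\le q\le9/8$, so $r\ge1/4$. \qed

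\subsection{Proof of Lemma~\ref{lem:block}}

Put $L=\log(1/\alpha)$. Group the sources with $n_i\ge L/\gamma$ according to $b=\lceil L/(\gamma^2n_i)\rceil\ge1$. A source in group $b$ has weight at most $1\wedge\alpha^{b-2}$. Its size is at least $n'=\max\{L/\gamma,L/(b\gamma^2)\}$. Some group has total weight at least $2^{-b}T$. For that group take $n=\lceil n'\rceil-1\ge n'/2$.

For $a\ge\alpha^3$ we have $K_a\le9L/(A\gamma)^2$ and $m_a\le33L/(A\gamma)$. If $b\le12$, the deep alternative holds for large $A$. If $b>12$, then $\alpha\le1/8$ shows that the group has at least
\[
T2^{-b}\alpha^{2-b}\ge T\alpha^{2-2b/3}\ge T\alpha^{-b/2}
\]
members. For large $A$ we have $n\ge3m_a$, and Lemma~\ref{lem:poly} bounds both second moments by $(9/8)^2e^{CbL/A^2}\le2\alpha^{-b/100}$. \qed

\subsection{Proof of Proposition~\ref{prop:list}}

There are fewer than $\binom{k_1+k_0+2}{k_1+1}$ words with at most $k_1$ ones and $k_0$ zeros. The bound $\binom nk\le(en/k)^k$ proves the first claim.

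Call $x$ \emph{$j$-good} if it satisfies the inequality in~\eqref{eq:good}. Extend the generation sources to an infinite i.i.d.\ sequence. Consider the run that updates on firing inliers and skips firing outliers. Let $\tau_j$ be the number of updates before its first $j$-good point, and stop at $\tau_J$. Note that $\tau_j\le\tau_J$.

Let $\psi=\chi_a$ in a deep block and $\psi=r_a$ in a wide block. For an inlier, with $u=(F_\PP(x)-t)/4$, inequality~\eqref{eq:convex} gives
\[
\langle\E_\PP g(x,\xi),x-x^*\rangle\ge4u+8\eta+\lambda\|x-x^*\|^2 .
\]
By~\eqref{eq:psi}, $\psi(u)(4u+8\eta)\ge4\eta\psi(u)-4a\eta$ for all $u$. Put $\bar\psi=\E\{\psi(u)\one_{\rm in}\}$. If $x$ is not $J$-good, then $\bar\psi\ge\alpha_J/4=2a$. Hence
\[
\E\bigl\{\psi(u)\one_{\rm in}\langle\E_\PP g(x,\xi),x-x^*\rangle\bigr\}\ge\bar\psi\,(\eta+\lambda\|x-x^*\|^2).
\]
Let $\pi(x)$ be the probability that a source is an inlier and fires. The next update uses a source conditioned on this event, and $\xi_0$ is independent of the coins given the source. In a deep block $\pi=\bar\psi$. In a wide block $7/8\le\pi\le1$. In both cases the hypotheses of Lemma~\ref{lem:descent} hold, so $\E\tau_J\le D'$.

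If $x$ is not $j$-good, then $\pi(x)\ge\alpha_j/2$. The wait for the next update therefore reads at most $2/\alpha_j$ sources in expectation. It meets at most $2\nu/\alpha_j=2^{j+1}$ outliers in expectation. By Markov's inequality, each of the following fails with probability at most $0.01$:
\begin{itemize}[leftmargin=*]
\item $\tau_J\le100D'$;
\item the run reads at most $200D'/\alpha_J$ sources;
\item for all $j$, it writes at most $400\cdot4^jD'$ zeros before its first $j$-good point.
\end{itemize}

It remains to check that $200D'/\alpha_J\le4000D'/\eps$ sources are available. In a deep block $D'=D$, and there are at least $cAD/\eps$. In a wide block $D'\le CDV/\eps^2$, so we need at most $CD\eps^{-3-b/100}$, and there are at least $cAD\eps^{-1-b/2}$. Both suffice for large $A$. Take $y_j=x_{\tau_j}$. \qed

\subsection{Proof of Theorem~\ref{thm:main}: upper bounds}

\emph{Step 1: there are enough sources.} We claim that for large $A$,
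\begin{equation}\label{eq:enough}
M_j\ge\frac{(j+1)^4\sigma_j^2H_j}{c_1^2\eps^2},\qquad\text{that is,}\qquad\frac{H_j}{\zeta_jM_j}\le\frac{c_1\eps}{(j+1)^2}.
\end{equation}
The required number is at most $C(j+1)^5\sigma_j^2D'/\eps^2$. We have $\alpha_j\ge\beta_j^2\ge\eps^2$, so Lemma~\ref{lem:block} covers the accuracies used, and $(j+1)^5\le C/\beta_j\le C/\eps$. There are three cases.
\begin{itemize}[leftmargin=*]
\item The $\eps$-block is wide. We need at most $CD\eps^{-5-b/50}$ sources and have at least $cAD\eps^{-1-b/2}$.
\item The $\eps$-block and the $\beta_j$-block are deep. We need at most $C(j+1)^5\alpha_jD/\eps^2\le C\beta_jD/\eps^2$ and have at least $cA\beta_jD/\eps^2$.
\item The $\eps$-block is deep and the $\beta_j$-block is wide. We need at most $C\beta_j^{-1-b/100}D/\eps^2$ and have at least $cA\beta_j^{1-b/2}D/\eps^2$.
\end{itemize}
Since $b>12$ in a wide block, the claim holds in each case.

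\emph{Step 2: accepted chains are valid.} Condition on the generation data. For every triple $(t,y,y')$ we have $\E\{Z_j^2\one_{Z_j>2}\}\le\sigma_j^2$. In a wide block this follows from Lemma~\ref{lem:block}. In a deep block, $Z_j$ is a variable in $[-1,1]$ plus a remainder of $L^2$ norm at most $3\alpha_j$, so the expectation is at most $36\alpha_j^2$.

For real $v$ we have $e^{-v-v^2}\le1-v+2v^2\one_{v>1/2}$. Since $\zeta_j\le20c_1\le1/4$,
\[
\E\exp(-\zeta_jZ_j-\zeta_j^2Z_j^2)\le\exp(-\zeta_j\E Z_j+2\zeta_j^2\sigma_j^2).
\]
Markov's inequality, applied to the product over sources, gives $\Pr\{\E Z_j>U_j\}\le e^{-H_j}$. By the definition of $H_j$, all the inequalities $\E Z_j\le U_j$ hold with probability at least $0.99$. No independence between levels is needed.

Write $u(y)=(F_\PP(y)-t-4\eta)/4$. Along any chain, the means $\E Z_i$ telescope to $\E q_{\alpha_j}(u(y_j))$. Also
\[
\Psi\{F_\PP(y_j)>t+8\eta\}\le\E\chi_{\alpha_j}(u(y_j))+\alpha_j\le\E q_{\alpha_j}(u(y_j))+2\alpha_j .
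\]
So on the event above, \eqref{eq:accept} implies the first inequality in~\eqref{eq:goal}. The certificate $\hat z=1$ is always valid.

\emph{Step 3: a nearly optimal chain is accepted.} Let $t$ be the multiple of $\eta$ in $[z^\circ+8\eta,z^\circ+9\eta)$. If $t>1$, then $\hat z\le1\le z^*+10\eta$. Otherwise take $y_0,\dots,y_J$ from Proposition~\ref{prop:list}, and put
\[
o_j=\E\bigl\{(1-\chi_{\alpha_j}(u(y_j)))\one_{\rm out}\bigr\}.
\]
By~\eqref{eq:good}, $\E\{\chi_{\alpha_j}(u(y_j))\one_{\rm in}\}\le2\alpha_j$. With coins formed at $y_j$, it follows that
\begin{equation}\label{eq:two}
\E(B_{\alpha_j}-\one_{\rm out})^2\le2\alpha_j+o_j,\qquad\E q_{\alpha_j}(u(y_j))+2\alpha_j\le\nu+5\alpha_j-o_j .
\end{equation}
Thus either the test at level $j$ nearly identifies the outliers, or $y_j$ already has small enough violation probability.

Let $j^*$ be the first $j$ with $o_j>10\alpha_j$, or $J$ if there is none. In either case the second bound in~\eqref{eq:two} gives
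\begin{equation}\label{eq:room}
\sum_{j\le j^*}\E Z_j+2\alpha_{j^*}\le\nu+\eps/2-o_{j^*}/2 .
\end{equation}
In a deep block, the first bound in~\eqref{eq:two} and Lemma~\ref{lem:step}(b) give, for $1\le j\le j^*$,
\[
\E Z_j^2\le4\bigl[(2\alpha_j+o_j)+24\alpha_j+5\alpha_j^2\bigr]\le108\alpha_j+4o_j .
\]
Similarly $\E Z_0^2\le7\alpha_0$. In a wide block $\E Z_j^2\le\sigma_j^2$ always. Thus $\E Z_j^2\le\sigma_j^2$ for $j<j^*$, and $\E Z_{j^*}^2\le\sigma_{j^*}^2+4o_{j^*}$.

The sum $\sum_{j\le j^*}(U_j-\E Z_j)$ is at most the nonnegative variable
\[
R=\sum_{j\le j^*}\Bigl(|\overline{Z_j}-\E Z_j|+\zeta_j\overline{Z_j^2}+2\zeta_j\sigma_j^2+\frac{H_j}{\zeta_jM_j}\Bigr).
\]
We have $\E|\overline{Z_j}-\E Z_j|\le(\E Z_j^2/M_j)^{1/2}\le\zeta_j\E Z_j^2+1/(\zeta_jM_j)$. Using~\eqref{eq:enough},
\[
\E R\le\sum_{j\ge0}\frac{6c_1\eps}{(j+1)^2}+8\zeta_{j^*}o_{j^*}\le10c_1\eps+160c_1o_{j^*}.
\]
So $R\le\eps/2+o_{j^*}/2$ with probability at least $0.99$. By~\eqref{eq:room}, the chain $y_0,\dots,y_{j^*}$ is then accepted, and $\hat z\le t+8\eta\le z^*+18\eta$.

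The total failure probability is at most $0.05$. Hence slack $C\Gamma_p$ is attainable under~\eqref{eq:convex}. The case $p=2$ gives the bound on $\gamma_{\rm VaR}$.

\emph{Step 4: balls.} Projecting a center onto the unit ball of $\mathcal H_k$ does not increase its distance to any embedding. So it suffices to consider centers $2x$ with $\|x\|\le1/2$. Pair the observations within each source and put
\[
f(x,(\xi,\xi'))=\tfrac18\bigl(4+\langle\phi(\xi)-2x,\ \phi(\xi')-2x\rangle\bigr).
\]
This cost satisfies Assumption~\ref{ass:cost} and~\eqref{eq:convex} with $\lambda=1/2$. Its mean is $(4+\|\mu_\PP-2x\|^2)/8$. Pairing changes the index by at most a constant factor, because $w_{\alpha,3\gamma}(\lfloor n/2\rfloor)\ge w_{\alpha,\gamma}(n)$ for $\gamma\le1/3$. Hence $\gamma_{\rm ball}\le C\Gamma_1$. \qed

\subsection{Proof of Theorem~\ref{thm:main}: lower bounds}\label{app:lower}

Let $0<\gamma<\Gamma_p$, and choose $\alpha\in[\eps,\nu]$ at which~\eqref{eq:cond} fails. Now put $\eta=c_0\gamma$ for a small absolute constant $c_0\le10^{-6}$, and let $d=\lfloor1/(4\eta^p)\rfloor$. Take $G_\pm$ from Lemma~\ref{lem:pair}.

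\emph{Step 1: hidden signs.} For $\theta\in\{\pm1\}^d$, define $\Psi_\theta$ as follows. Draw $j\in\{1,\dots,d\}$ and $s\in\{\pm1\}$ uniformly, and then draw $u$ from $G_{s\theta_j}$. The source $(j,s,u)$ produces observations $(j,s,Y)$, where $Y$ is a coin of mean $u$.

Flipping $\theta_j$ affects only sources with index $j$. So the squared Hellinger distance between the two laws of all the data is at most
\[
\frac{C\eps^2}{d\,\alpha}\,N(\alpha,\gamma)\le\frac{C}{d\gamma^p}\le8Cc_0^p\le\frac1{16}.
\]
Their total variation distance is at most $1/4$. For $y\in\mathbb R^d$, let $\mathrm{err}(y)$ be the fraction of $j$ with $\theta_jy_j\le0$. By Assouad's argument~\cite{Tsy}, for uniform $\theta$ and every estimator $y$,
\begin{equation}\label{eq:assouad}
\E\,\mathrm{err}(y)\ge\tfrac12\bigl(1-\tfrac14\bigr)=\tfrac38 .
\end{equation}

\emph{Step 2: certificates reveal the signs.} Put $v(z,y)=\Psi_\theta\{u>z+sy_j\}$. Lemma~\ref{lem:pair} gives $v(0,\eta\theta)=\beta+G_-\{\eta\}/2=\nu$. We claim that
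\begin{equation}\label{eq:viol}
v(z,y)\ge\nu+4\eps\,\mathrm{err}(y)\qquad\text{whenever }z\le\eta/2 .
\end{equation}
Condition on $j$. If one of the thresholds $z\pm y_j$ is below $-\eta$, the conditional probability is at least $(3/8+2(\nu-\beta))/2\ge\nu+4\eps$.

Otherwise both thresholds are at most $2\eta$, so $I_+$ contributes $\beta$. The smaller threshold is below $\eta$, so an atom at $\eta$ contributes at least $\nu-\beta$. If $\theta_jy_j\le0$, the threshold for $s=\theta_j$ is below $\eta$, and its atom contributes $\nu-\beta+4\eps$. This proves~\eqref{eq:viol}.

Suppose a procedure yields $(z,y)$ with $z\le\eta/2$ and $v(z,y)\le\nu+\eps$ with probability at least $0.9$ under every $\Psi_\theta$. Then $\E\,\mathrm{err}(y)\le1/4+1/10$, contradicting~\eqref{eq:assouad}. We show that a small slack would give such a procedure.

\emph{Step 3: decisions $(p=2)$.} Let $\X$ be the ball of radius $1/2$ in $\mathbb R^d$, and let
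\begin{equation}\label{eq:linear}
f(x,(j,s,Y))=\tfrac12+\tfrac14(Y-sx_j).
\end{equation}
This satisfies Assumption~\ref{ass:cost}, and $\Psi_\theta\{F_\PP(x)>z\}=v(4z-2,x)$. Since $\eta\theta\in\X$, we have $z^*\le1/2$. With slack $\eta/8$, the pair $(4\hat z-2,\hat x)$ would contradict Step 2.

\emph{Step 4: balls $(p=1)$.} Let $\Xi=\{0,\pm e_1,\dots,\pm e_d\}$, and replace each observation $(j,s,Y)$ by $s(1+Y)e_j/2$. Use the strictly positive definite kernel
\[
k(\xi,\xi')=\tfrac12\bigl(\langle\xi,\xi'\rangle+\tfrac{\eta}{16}\one_{\xi=\xi'}\bigr).
\]
After scaling distances by $\sqrt2$, its RKHS is a subspace of $\mathbb R^d\oplus\mathbb R^\Xi$. An embedding has first component $s(1+u)e_j/2$. Its second component has squared norm at most $\eta/16$.

Every source with $u\le s\theta_j\eta$ is within squared distance $1/4+d\eta^2/4+\eta/16\le1/4+\eta/8$ of the point $(\eta\theta/2,0)$. Projecting this point onto the subspace does not increase these distances. Hence $2z^*\le1/4+\eta/8$.

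With slack $\eta/16$, the scaled radius of the output would be at most $1/2+\eta/4$. Write the first component of its scaled center as $y/2$. Every covered source then satisfies $u\le\eta/2+sy_j$. Thus $v(\eta/2,y)\le\nu+\eps$, which contradicts Step 2.

Letting $\gamma\uparrow\Gamma_p$ proves both lower bounds. \qed

\subsection{Proof of Theorem~\ref{thm:cvar}}

\emph{Upper bound.} Use the procedure of Section~\ref{sec:onepass}. Fix any $x^*\in\X$, and let $t^*\in[0,1]$ attain the minimum defining $\CVaR_\nu(x^*)$. At the current pair put $v=F_\PP(x)-t$, $v^*=F_\PP(x^*)-t^*$ and $u=v/4-\eta$. Given $\PP$, the weight $W$ has mean $\psi(u)\in[0,1]$. By convexity, the expected inner product of the direction in~\eqref{eq:sgd} with $(x-x^*,t-t^*)$ is at least
\[
\nu(t-t^*)+\E\{\psi(u)v\}-\E(v^*)_+ .
\]
If $v\le0$, then~\eqref{eq:psi} gives $\psi(u)|v|\le4a\eta=\nu\eta$. If $v\ge8\eta$, it gives $(1-\psi(u))v\le8a\eta$. Hence $\psi(u)v\ge(v-8\eta)_+-\nu\eta$ for all $v$. The display is therefore at least $\nu(\CVaR_\nu(x)-\CVaR_\nu(x^*)-9\eta)$.

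The squared diameter of the domain is at most $4$, and the squared norm of the direction is at most $3W^2+2\nu^2$. Telescoping squared distances and using convexity of $\CVaR_\nu$ gives
\begin{equation}\label{eq:regret}
\E\CVaR_\nu(\hat x)-\CVaR_\nu(x^*)\le9\eta+\frac1{\nu M'}\Bigl(\frac2s+\frac s2\sum_{i=1}^{M'}(3\E W_i^2+2\nu^2)\Bigr).
\end{equation}

In a wide block, $M'\ge a^{-1-b/2}\gamma^{-2}$. The last term of~\eqref{eq:regret} is then at most $C\nu^{-1}\sqrt{V/M'}\le C\gamma$.

In a deep block, $W_i\in\{0,1\}$ and $s\le32\gamma\le1/2$. The update satisfies $t_{i+1}\ge t_i+s(W_i\one_{t_i\le1}-\nu)$, so $\sum_iW_i\one_{t_i\le1}\le\nu M'+2/s$. If $t_i>1$, then $u\le-\eta$ and the conditional mean of $W_i$ is at most $a$. Thus $\sum_i\E W_i^2\le4\nu M'$. The last term of~\eqref{eq:regret} is at most $C(\nu M')^{-1/2}\le C\gamma$.

\emph{Lower bound.} Use the construction of Appendix~\ref{app:lower} with $p=2$, the cost~\eqref{eq:linear}, and $(\nu,\eps)$ replaced by $(\nu/4,\nu/4)$. Put $\Phi_\pm(v)=v+\nu^{-1}\int(u-v)_+\,dG_\pm(u)$. Then
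\[
4\CVaR_\nu(x)-2=\min_z\frac1{2d}\sum_{j=1}^d\bigl[\Phi_+(z+\theta_jx_j)+\Phi_-(z-\theta_jx_j)\bigr].
\]
By Lemma~\ref{lem:pair}, $G_\pm\{u>v\}\ge2\nu$ for $v<\pm\eta$, and $G_\pm\{u>v\}\le\nu/2$ for $v\ge\pm\eta$. Hence $\Phi_\pm(v)\ge\Phi_\pm(\pm\eta)+|v\mp\eta|/2$.

All terms are therefore minimized at $x=\eta\theta$, $z=0$. If $\theta_jx_j\le0$, the $j$th bracket exceeds its minimum by at least $\eta$ for every $z$. So the excess risk is at least $\eta\,\mathrm{err}(\hat x)/8$. By~\eqref{eq:assouad}, its expectation is at least $3c_0\gamma/64$ for some $\theta$. \qed

\subsection{Proofs of Corollaries~\ref{cor:h} and~\ref{cor:design} and Example~\ref{ex}}

Put $\kappa=\nu/\eps^2\ge32$ and $L=\log(1/\eps)$.

\emph{Corollary~\ref{cor:h}.} If $\gamma=\sqrt{L/\mathfrak h}\le1$, then at least $\kappa\mathfrak h\ge\kappa/\gamma^2$ sources have weight one for all $\alpha\in[\eps,\nu]$. This proves the upper bound.

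Suppose that~\eqref{eq:cond} holds at $\gamma$ with $p=2$. Take $\alpha=\nu$ and $h=1/(\gamma^2\log(2M/\nu))$. The sources smaller than $h$ have total weight at most $1/2$. So at least $\kappa/\gamma^2-1/2\ge\kappa h$ sources have size at least $h$. Thus $\mathfrak h\ge h$, which proves the lower bound.

For either $p$, condition~\eqref{eq:cond} forces at least $\kappa/\gamma$ sources to have size at least $1/\gamma$. Therefore $1\wedge\mathfrak h^{-1}\le\Gamma_1\le\Gamma_2$, and the indices tend to zero exactly when $\mathfrak h\to\infty$. This is the stated condition, whatever the fixed values of $\nu$ and $\eps$.

\emph{Example~\ref{ex}.} Since $n_i\le2M/i$, summing a geometric series gives $N(\nu,\gamma)\le M\gamma^2/\nu$. On the other hand, the first $\lfloor M\gamma^2/L\rfloor$ sources have weight one for all $\alpha\in[\eps,\nu]$. So $\Gamma_p$ is of order $M^{-1/(p+2)}$.

\emph{Corollary~\ref{cor:design}.} (a) For $\alpha\in(2^{-j-1}\nu,2^{-j}\nu]$, every source in step $j$ of the staircase has weight one. So~\eqref{eq:cond} holds, and summing the sizes gives the stated order.

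Conversely, put $y=\log(1/\nu)/(\gamma^2n)$. Then $w_{\nu,\gamma}(n)\le1\wedge\nu^{y-1}\le1/y$. Condition~\eqref{eq:cond} at $\alpha=\nu$ now gives $\sum_in_i\ge\kappa\log(1/\nu)/\gamma^{p+2}$.

(b) For $M$ sources of size $n$, the cases $\alpha=\nu$ and $\alpha=\eps$ of~\eqref{eq:cond} require
\begin{equation}\label{eq:equal}
M\gamma^p\ge\kappa,\qquad n\ge\frac{L^2}{\gamma^2\log(M\gamma^p)} .
\end{equation}
The function $y/\log y$ increases for $y\ge\kappa$, and $\log\kappa\le2L$. So $Mn\ge\kappa L/(2\gamma^{p+2})$. The choice $M=\lceil\kappa/\gamma^p\rceil$ and $n=\lceil L/\gamma^2\rceil$ attains this order.

(c) Let $j$ be the lowest step from which a source is kept. The new list has $M\le4\cdot2^{-j}\kappa/\gamma^2$ and $n\le C(j+1)/\gamma^2$. Suppose it satisfies~\eqref{eq:cond} at some $\gamma'\le\sqrt L\,\gamma$. Then $\log(M\gamma'^2)\le3L$, and~\eqref{eq:equal} at $\gamma'$ gives
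\[
\gamma'^2\ge c\gamma^2\max\Bigl\{2^j,\frac L{j+1}\Bigr\}\ge\frac{c\gamma^2L}{\log L}.
\]
This proves the claim. \qed

\end{document}
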